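# How Many Providers Does a Low-Temperature Market Need? Lower Bounds for the Heterogeneous Data Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Heterogeneous Data Game of Xu, Wang and Li, $N$ model providers compete for $K$ data sources that choose by a logit rule with temperature $t$. In generic games, a pure Nash equilibrium (PNE) is known to exist at low temperature once $N$ is about $3/w_K$, where $w_K$ is the smallest source weight. We determine how far this bound can be lowered, assuming distinct weights and the original independence condition on the sources.

We identify an explicit threshold $N^*\approx 2/w_K$. For $N\ge N^*$, a PNE exists at low temperature under the original no-ties condition. For $2\le N<N^*$, none exists if $K\le3$, if $N\le4$, if the weights decay fast enough, or if the sources have a hub geometry, which is available for every weight vector. An example with $K=4$ and $N=5$ shows that some such condition is needed.

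We also show that no low-temperature PNE exists anywhere in the dominant-source regime where Xu et al. find noiseless equilibria that overlook small sources. When the overlooked sources have comparable weights with a small total $\varepsilon$, and the allocation to the other sources is stable by a fixed margin, the lowest temperature admitting a PNE is of order $\varepsilon$.

## 1 Introduction

Buyers of machine learning models hold different data, and they do not always pick the model that serves them best. Xu, Wang and Li [XWL25] capture both features in the *Heterogeneous Data Game*. Under *proximity* choice, each data source adopts a model of least loss. Under *probability* choice, it follows a logit rule with temperature $t>0$.

Two of their results describe specialization. Under proximity choice, providers can settle on a few dominant sources and overlook the rest [XWL25, Thm. 5.4]. Under probability choice with small $t$, a generic game has a specialized PNE if $N\ge\sum_k\lfloor 3w_k/w_K\rfloor$ [XWL25, Thm. 5.7].

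The second condition is demanding: one source of weight 1% calls for roughly 300 providers. It was adopted for simplicity, and the accompanying experiments find equilibria with fewer providers. One might therefore expect that a tiny source can be ignored, as it can under proximity choice.

We show that this expectation is false. The factor 3 can be replaced by 2, but for no generic weight vector can the guarantee be extended by even one more provider.

### 1.1 Overview of the Obstruction

Suppose two providers offer the ground-truth model of source $k$ and also split an overlooked source $j$. A step of length $\mu$ toward $j$ lowers the loss on $j$ by order $\mu$ and raises the loss on $k$ by order $\mu^2$. Under proximity choice, this step forfeits $k$. Under probability choice with $t\ll\mu\ll\sqrt t$, source $j$ switches to the deviator while source $k$ barely reacts.

This disposes of the obvious candidates for equilibrium. The main work is to control all other profiles, including those in which a provider's position is determined by exponentially small choice probabilities.

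### 1.2 Overview of the Results

Table 1 summarizes the results. All our theorems assume distinct weights and independent sources (Assumption 4.1).

| Regime | [XWL25] | This paper, for small $t>0$ |
|---|---|---|
| $N\ge N^*$, no ties | PNE for small $t$ if $N\ge\sum_k\lfloor3w_k/w_K\rfloor$ | PNE exists (Prop. 5.2) |
| $2\le N<N^*$ | No PNE for small $t$ if $N=2$ | No PNE if $K\le3$, $N\le4$, the weights decay quickly, or source 1 is a hub (Thm. 5.3) |
| Dominant-source regime with overlooked sources | PNE under proximity choice | No PNE (Thm. 5.5) |

*Table 1: Overview of the results.*

**Structure.** As $t\to0$ along a subsequence of equilibria, each of the heaviest sources is split equally among at least two specialists, who earn nothing elsewhere. Every remaining source goes entirely to one provider (Theorem 5.1).

**Number of providers.** The lower bound holds for every geometry when $K\le3$ or $N\le4$, and both limits are sharp. In particular, three providers have no low-temperature PNE.

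**Temperature.** Overlooking sources of small total weight $\varepsilon$ becomes possible again at temperatures of order $\varepsilon$, provided the allocation to the other sources is stable by a fixed margin. This order is optimal when the small weights are comparable (Theorem 5.6).

## 2 Related Works

**Noiseless location games.** Núñez and Scarsini [NS16] prove that pure equilibria exist when many players compete over finitely many locations. Frongillo et al. [FHMT26] give the sharp form for a class of games that includes proximity choice. They prove existence for $N\ge2/w_K$, starting from the allocation $\lfloor2w_k/w_K\rfloor$, and give particular games with no PNE just below that bound. The constant 2 and this allocation are thus known at $t=0$. Our lower bounds concern $t>0$, and they apply even to games whose noiseless version has a PNE. Paired firms and the instability of three firms are classical themes for continuous populations [EL75, S75].

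**Noisy choice.** Enough logit noise is known to produce agglomeration [dP+85]. Hron et al. [H+22] study the role of temperature in exposure games, and Lovett et al. [LLV26] use a local stability criterion for co-located players. For two candidates, nearly deterministic voting can destroy pure equilibria [LL02, BD05], and [XWL25] obtain the corresponding duopoly result. Their argument forces both players to the same position, which fails for $N>2$. The escalation in Section 1.1 resembles the failure of pure equilibria in highly discriminating contests [BKV94].

**Competition among model providers.** Wei et al. [WSZ26] consider a finite pool of models and show that non-existence under hardmax choice persists under softmax choice at low temperature. With a continuum of models, we find that the noise itself causes non-existence. From [XWL25] we borrow the first-order condition, the use of Gordan's theorem, and the idea of local concavity near a ground truth.

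## 3 Heterogeneous Data Game

### 3.1 Notations

Let $[K]=\{1,\dots,K\}$, let $\Delta_K$ be the probability simplex, and let $|\cdot|$ be the Euclidean norm. For $A\subseteq[K]$, put $w(A)=\sum_{k\in A}w_k$. We write $f\lesssim g$ for $f=O(g)$, and $f\asymp g$ if also $g\lesssim f$.

### 3.2 Game Setup

There are $K\ge2$ sources, with weights $w_1>\dots>w_K>0$ summing to 1. Source $k$ has a ground truth $\theta_k\in\mathbb R^D$, a covariance $\Sigma_k\succ0$, and the loss
$$\ell_k(\theta)=(\theta-\theta_k)^\top\Sigma_k(\theta-\theta_k).$$
We call $\{\theta_k,\Sigma_k\}_k$ the *geometry*.

Each of $N\ge2$ providers picks a model $x_n\in\mathbb R^D$. Its shares and utility are
$$p_{nk}=\frac{\alpha_{nk}}{\sum_i\alpha_{ik}},\qquad \alpha_{nk}=e^{-\ell_k(x_n)/t},\qquad u_n=\sum_kw_kp_{nk}.\tag{1}$$
A PNE is a profile at which no provider gains by changing its model. A game has *no low-temperature PNE* if there is $t_0>0$ such that it has no PNE for any $t\in(0,t_0]$.

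## 4 Basic Properties and Assumptions

### 4.1 Assumptions

For $q\in\Delta_K$, let $\bar\theta(q)$ be the minimizer of $\sum_kq_k\ell_k$. The following conditions are all hypotheses of [XWL25, Thm. 5.7].

**Assumption 4.1 (independence).** The map $\bar\theta$ is injective on $\Delta_K$.

**Assumption 4.2 (distinct losses).** $\ell_k(\theta_i)\ne\ell_k(\theta_j)$ for all $k$ and all $i\neq j$.

**Assumption 4.3 (no ties).** $w_k/n\ne w_j/n'$ for all $k\ne j$ and $n,n'\in[N]$.

Assumption 4.1 is in force throughout. For equal covariances, it says that the $\theta_k$ are affinely independent. The other two are used only where stated.

### 4.2 Basic Properties

Put $v_{nk}=p_{nk}(1-p_{nk})$. Differentiating in $x_n$ gives
$$\nabla p_{nk}=-\frac{v_{nk}}t\nabla\ell_k,\qquad \nabla^2p_{nk}=v_{nk}\Big(\frac{1-2p_{nk}}{t^2}\nabla\ell_k\nabla\ell_k^\top-\frac2t\Sigma_k\Big).\tag{2}$$
Every PNE therefore satisfies
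$$\sum_kw_kv_{nk}\Sigma_k(x_n-\theta_k)=0,\quad\text{that is,}\quad x_n=\bar\theta(q_n)\ \text{ with }\ q_{nk}\propto w_kv_{nk}.\tag{3}$$
In particular, equilibrium models lie in the compact set $\bar\theta(\Delta_K)$.

**Lemma 4.1.** If $q_k>0$, there is a direction $d$ with $\nabla\ell_j(\bar\theta(q))^\top d\le-2$ for all $j\ne k$. Let $d_k$ be such a direction at $\theta_k$. For small $\eta,\mu\ge0$ and $|x-\theta_k|\le\eta$,
$$\ell_j(x+\mu d_k)\le\ell_j(x)-\mu\quad(j\ne k),\qquad |\ell_k(x+\mu d_k)-\ell_k(x)|\lesssim\eta\mu+\mu^2.\tag{4}$$

We call the move from $x$ to $x+\mu d_k$ a *nudge* of size $\mu$. For the next lemma, let $E_k=\{\theta:\ell_k(\theta)\le t/4\}$.

**Lemma 4.2.** There is $\delta>0$, depending only on the geometry, $N$, and a positive lower bound on $w_k$, such that the following holds for $t\le1$. Fix the rivals of provider $n$, with at least one in $E_k$. Suppose $\sum_{j\ne k}w_jp_{nj}\le\delta t$ whenever $x_n\in E_k$. Then:

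1. $u_n$ is strictly concave on $E_k$, and its maximizer there is within distance $t$ of $\theta_k$.
2. At every point outside $E_k$, the share $p_{nk}$ is lower than at $\theta_k$ by at least a positive constant depending only on $N$.

## 5 Pure Nash Equilibria Analysis

Define
$$N^*=1+\sum_{k=1}^K\Big(\Big\lceil\frac{2w_k}{w_K}\Big\rceil-1\Big).\tag{5}$$
Thus $N^*-1$ counts the quotients $w_k/m$, with $m$ a positive integer, that exceed $w_K/2$. We have $N^*\ge2K$ and $2/w_K-K<N^*<2/w_K$. Examples are verified in Appendix A, and all proofs are in Appendix B.

### 5.1 Structure at Low Temperature

**Theorem 5.1.** Suppose Assumption 4.1 holds. Every sequence of PNEs of a fixed game with $t\to0$ has a subsequence along which, for some $s\in[K]$, the following hold.

1. Each source $k\le s$ has $m_k\ge2$ *specialists*. Each is within distance $t$ of $\theta_k$. Its share of $k$ tends to $1/m_k$, and its other shares tend to 0.
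2. For each source $k>s$, one provider's share tends to 1. We call the providers who are not specialists *solitary*.
3. If $s=K$, then $N\ge N^*$.
4. If $s<K$, then $K\ge4$, $N\ge5$, and some solitary provider takes at least two sources. If moreover $s=1$, there are at least three solitary providers.

*Remark.* Under proximity choice, specialists also collect nearby overlooked sources. Part 1 shows that this cannot happen under vanishing noise.

### 5.2 The Number of Providers

**Proposition 5.2.** Suppose Assumptions 4.1 and 4.3 hold and $N\ge N^*$. For all sufficiently small $t$, there is a PNE in which every provider is within distance $t$ of a ground truth.

Call source 1 a *hub* if, for every $k\ge2$, the point $\theta_1$ is the unique minimizer of $\ell_k$ on $\{\bar\theta(q):q_k=0\}$. Our main lower bound is the following.

**Theorem 5.3.** Suppose Assumption 4.1 holds and $2\le N<N^*$. The game has no low-temperature PNE if any one of these conditions holds:

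- (a) $K\le3$ or $N\le4$;
- (b) $w_k>\frac32\sum_{j>k}w_j$ for all $2\le k<K$;
- (c) source 1 is a hub.

*Remark.* Since $N^*\ge4$, case (a) covers every game with three providers. Case (c) places no condition on the weights. It holds when all $\Sigma_k=I$, $\theta_1=0$, and $\theta_2,\dots,\theta_K$ are linearly independent with pairwise nonpositive inner products. Indeed, $\ell_k(\theta)\ge\ell_k(0)+|\theta|^2$ for every $\theta=\bar\theta(q)$ with $q_k=0$. The choice $\theta_k=ke_k$ for $k\ge2$ also satisfies Assumption 4.2, which gives the next statement.

**Corollary 5.4.** Fix distinct weights and $N\ge2$ satisfying Assumption 4.3. Every geometry satisfying Assumptions 4.1 and 4.2 has a PNE at all sufficiently small temperatures if and only if $N\ge N^*$. For $K\le3$, this equivalence holds for each geometry separately.

The next example shows that both numbers in case (a) are optimal.

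**Example 5.1.** Let $K=4$, $N=5$, $\Sigma_k=I$, $w=(0.37,0.34,0.15,0.14)$, and
$$\theta_1=(3,1,0),\quad\theta_2=(-3,0,1),\quad\theta_3=(1,0,0),\quad\theta_4=(-1,0,0).$$
Assumption 4.1 holds and $N^*=13$, yet a PNE exists for all small $t$. Sources 1 and 2 have two specialists each. The fifth provider sits near the origin and takes sources 3 and 4.

The strict ordering of the weights is also needed.

**Example 5.2.** Let $K=N=3$, $\Sigma_k=I$ and $\theta_k=e_k$, and allow the equal weights $w_k=1/3$. For all small $t$, there is a PNE with one provider near the midpoint of each edge of the triangle.

### 5.3 Markets with Dominant Sources

Fix $k_0<K$ and put $\varepsilon=\sum_{j>k_0}w_j$. Assign each source $j>k_0$ to the source $k\le k_0$ that minimizes $\ell_j(\theta_k)$. Let $w_k'$ be $w_k$ plus the weight assigned to $k$.

**Theorem 5.5.** Suppose Assumptions 4.1 and 4.2 hold, $w_{k_0}>3\varepsilon$, and
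$$\sum_{k\le k_0}\Big\lfloor\frac{3w'_k}{w'_{k_0}}\Big\rfloor\le N\le\sum_{k\le k_0}\Big(\Big\lceil\frac{w_k'}{\varepsilon}\Big\rceil-1\Big).\tag{6}$$
Then the game has no low-temperature PNE.

*Remark.* These are the hypotheses under which [XWL25, Thm. 5.4] gives a PNE for proximity choice. So that theorem extends to small positive temperatures in no instance with $k_0<K$.

**Example 5.3.** The game of [XWL25, Ex. 5.1] has $w=(0.6,0.35,0.03,0.02)$, identity covariances, and ground truths $(1,0,0)$, $(-1,0,0)$, $(1,0.1,0)$, $(-1,0,0.1)$. It has a proximity PNE for $8\le N\le19$. It has no low-temperature PNE for any $2\le N\le96$.

We finally ask how much noise restores such equilibria. An *allocation* to $[s]$ is a list of integers $m_1,\dots,m_s\ge2$ with sum $N$. Its *gap* is
$$\min_{k\le s}\frac{w_k}{m_k}-\max_{k\le s}\frac{w_k}{m_k+1}.$$

**Theorem 5.6.** Fix $N$, a number $\gamma>0$, and a geometry satisfying Assumption 4.1. There are constants $c,C,t_0,\varepsilon_0>0$, with $C\varepsilon_0\le t_0$, such that the following holds. Suppose $s<K$, the weights satisfy $\varepsilon=\sum_{j>s}w_j\le\varepsilon_0$, and some allocation to $[s]$ has gap at least $\gamma$.

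1. If $t\le c\,w_K^2/\varepsilon$, there is no PNE.
2. If $C\varepsilon\le t\le t_0$, there is a PNE with $m_k$ providers within distance $t$ of $\theta_k$ for each $k\le s$.

*Remark.* If $w_K\asymp\varepsilon$, for instance when only one source is overlooked, the infimum of the temperatures admitting a PNE is $\Theta(\varepsilon)$. Making the sources more discerning can therefore turn a specialized equilibrium into a market with no pure equilibrium.

## 6 Conclusions

For generic weights, $N^*$ is exactly the number of providers needed to guarantee a low-temperature PNE across all independent geometries. We have not classified the exceptional games with $K\ge4$ and $5\le N<N^*$, of which Example 5.1 is a smallest instance. Our non-existence proofs use compactness, so they give no numerical value for the temperature cutoff. The two bounds in Theorem 5.6 also remain apart when the small weights have different orders.

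## A Omitted Examples

We use Rosen's theorem [R65]: a game with compact convex strategy sets and continuous utilities, each concave in the player's own strategy, has a PNE.

### A.1 Example 5.1

**A restricted equilibrium.** Restrict two providers to $E_1$, two to $E_2$, and provider 5 to $E_0=\{|\theta|\le0.1\}$. The first four have exponentially small shares of every source but their own, so Lemma 4.2 applies to them.

On $E_0$, provider 5 has $p_{5j}>1/2$ and $v_{5j}\ge e^{-5/t}$ for $j=3,4$, while $p_{51},p_{52}\lesssim e^{-9/t}$. By (2), $u_5$ is concave on $E_0$. The restricted game therefore has a PNE, in which the first four providers are within $t$ of their ground truths. We check that no deviation outside the restricted sets is profitable.

**Provider 5.** For $j=3,4$, its rivals have $\sum_{i\ne5}\alpha_{ij}\asymp e^{-5/t}$. Let $\theta^{(1)}$ denote the first coordinate, and put
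$$M(\theta)=\max(\ell_3(\theta),\ell_4(\theta))=1+|\theta|^2+2|\theta^{(1)}|.$$
Both $\ell_1+\ell_4$ and $\ell_2+\ell_3$ are at least $17/2$ everywhere, so $p_{51}+p_{52}\lesssim e^{(M-17/2)/t}$. Hence, uniformly over $\{M\le5\}$,
$$0.29-u_5(\theta)\asymp e^{(M(\theta)-5)/t}.\tag{7}$$
Points outside $E_0$ with $M\le5$ are thus worse than the origin.

If $M>5$, one of $p_{53},p_{54}$ is bounded away from 1. The utility is then at most $0.29-\Omega(1)$, unless $\theta$ is within distance 1 of $\theta_1$ or $\theta_2$. In those two cases it is at most $w_1/3+w_3+o(1)$ or $w_2/3+w_4+o(1)$, and both are below $0.28$. So provider 5 has no profitable deviation.

By (7), $M(x_5)\le1+O(t)$. Thus $x_5$ is interior to $E_0$, and its first coordinate is $O(t)$. By (3), its other two coordinates are $q_{51}$ and $q_{52}$, which are exponentially small. Hence $|x_5|=O(t)$.

**The other providers.** Each earns at least $0.17-o(1)$. For a deviation $\theta$, put $y_j=(\ell_j(x_5)-\ell_j(\theta))/t$. The deviator's share of $j$ is at most $1/(1+e^{-y_j})$. Since $\ell_3+\ell_4=2+2|\theta|^2$, we have $y_3+y_4\le O(t)$. Its shares of sources 3 and 4 therefore sum to at most $1+O(t)$.

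A deviation farther than $1/2$ from both $\theta_1$ and $\theta_2$ thus earns at most $0.15+o(1)$. Within $1/2$ of either, the shares of all other sources are exponentially small. Joining the other pair earns at most $0.37/3+o(1)$. Staying near one's own ground truth but leaving $E_k$ is unprofitable by Lemma 4.2(2). ∎

### A.2 Example 5.2

Let $x_n$ have $n$-th coordinate $\beta$ and other coordinates $(1-\beta)/2$. Put $\rho=e^{-(1-3\beta)/t}$. Each source is split in the ratio $1:1:\rho$, and (3) reduces to $\beta=\rho/(1+2\rho)$. For small $t$, the intermediate value theorem gives a solution in $(0,1/6)$, and this solution satisfies $\beta\le e^{-1/(2t)}$.

By symmetry, consider a deviation $\theta$ of provider 3, with odds $o_k=p_{3k}/(1-p_{3k})$. Then
$$\sum_kp_{3k}-1=\frac{G-1}{\prod_k(1+o_k)},\qquad G=o_1o_2+o_1o_3+o_2o_3+2o_1o_2o_3.$$
Thus $G(x_3)=1$ and $\nabla G(x_3)=0$, and it suffices to show $G\le1$.

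Let $c_{ij}=(e_i+e_j)/2$. Then $o_io_j=h_{ij}e^{-2|\theta-c_{ij}|^2/t}$, with constants $h_{12}\to1$ and $h_{13},h_{23}\to1/2$. The term $o_1o_2o_3$ is a Gaussian of height $O(e^{-1/(2t)})$.

On the ball $|\theta-c_{12}|^2\le t/8$, which contains $x_3$, the Hessian of $o_1o_2$ is at most $-I/t$, and the other Hessians are exponentially small. So $G$ is concave there, with maximum 1. Outside the ball, $G\le e^{-1/4}+o(1)<1$. ∎

### A.3 Example 5.3

Here $N^*=1+59+34+2+1=97$. Suppose $N\le96$ and there are PNEs with $t\to0$. Theorem 5.1 gives $s<4$ and a solitary provider with at least two sources, so $s\le2$.

If $s=1$, there are at most two solitary providers, contrary to part 4. If $s=2$, one provider takes sources 3 and 4 against rivals tending to $\theta_1$ and $\theta_2$. Its limit must be within $0.1$ of both $\theta_3$ and $\theta_4$, which is impossible. ∎

## B Omitted Proofs

### B.1 Proofs of Lemmas 4.1 and 4.2

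*Proof of Lemma 4.1.* If no such direction exists, Gordan's theorem gives a vanishing convex combination of the gradients $\nabla\ell_j(\bar\theta(q))$, $j\ne k$. Then $\bar\theta(q)=\bar\theta(q')$ for some $q'$ with $q'_k=0$, contrary to Assumption 4.1. The bounds (4) follow from continuity of the gradients and from $|\nabla\ell_k(x)|\lesssim\eta$. ∎

*Proof of Lemma 4.2.* The rivals' total $A=\sum_{i\ne n}\alpha_{ik}$ lies in $[e^{-1/4},N]$. Part 2 follows by comparing $1/(1+A)$ with $e^{-1/4}/(e^{-1/4}+A)$.

On $E_k$ we have $v_{nk}\gtrsim1$ and $\nabla\ell_k\nabla\ell_k^\top\preceq4\ell_k\Sigma_k\preceq t\Sigma_k$. By (2), $\nabla^2p_{nk}\preceq-v_{nk}\Sigma_k/t$. The other sources contribute $O(\delta/t)$ to the Hessian of $u_n$ and $O(\delta)$ to its gradient. For small $\delta$, the function $u_n$ is therefore $\Omega(1/t)$-strongly concave on $E_k$, with $|\nabla u_n(\theta_k)|=O(\delta)$. Its maximizer is within $O(\delta t)\le t$ of $\theta_k$. ∎

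### B.2 Proof of Theorem 5.1

Pass to a subsequence along which $x_n\to x_n^*$, $q_n\to q^*_n$ and $p_{nk}\to P_{nk}$, and all ratios $\alpha_{nk}/\alpha_{ik}$ and $v_{nk}/v_{ij}$ converge in $[0,\infty]$. Let $U_n=\lim u_n$. Deviating to $\theta_1$ shows that $U_n\ge w_1/N>0$.

Provider $n$ *wins* source $k$ if $P_{nk}=1$, *loses* it if $P_{nk}=0$, and *shares* it otherwise. We use four sets of sources:

- $W_n$ and $F_n$ are the sources that $n$ wins and shares, respectively.
- $B_n=\{k:\ell_k(x_n^*)=\min_i\ell_k(x_i^*)\}$. This set contains $W_n\cup F_n$, and providers with the same limit have the same set.
- $S_n$ is the support of $q_n^*$. It consists of the $k$ with $v_{nk}\asymp\max_jv_{nj}$. By Assumption 4.1, $S_n=\{k\}$ if and only if $x_n^*=\theta_k$.

Call $n$ a *specialist* if $F_n\ne\emptyset$, and *solitary* otherwise. A solitary provider has $U_n=w(W_n)$.

For $r\ne n$, let $\pi^n_{rk}=\lim\alpha_{rk}/\sum_{i\ne n}\alpha_{ik}$, the share of $r$ when $n$ is absent. It equals 1 for $k\in W_r$. For $k\in W_n$, call $r$ a *runner-up* on $k$ if $\pi^n_{rk}>0$, and let $R_{nr}\subseteq W_n$ be the set of such $k$. Every won source has a runner-up, and
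$$p_{rk}\asymp v_{rk}\asymp v_{nk}\qquad(k\in R_{nr}).\tag{8}$$

**Lemma B.1.** Let $r\ne n$.

- (a) If $k\in S_r$, then $U_n\ge w\big((W_r\cup R_{nr})\setminus\{k\}\big)$.
- (b) If $S_r=\{k\}$, the right side of (a) can be increased by $w_k\,\pi^n_{rk}/(1+\pi^n_{rk})$.
- (c) If $k\in S_n$, then $U_n\ge w(B_n\setminus\{k\})$.

*Proof.* For $j\in W_r\cup R_{nr}$ we have $\pi^n_{rj}>0$, so $\ell_j(x_r)\le\min_{i\ne n}\ell_j(x_i)+O(t)$. By Lemma 4.1, some fixed point near $x_r^*$ has strictly smaller loss than $x_r^*$ on every $j\neq k$. Deviating to that point proves (a). The same argument at $x^*_n$ proves (c).

For (b), put $\eta=|x_r-\theta_k|\to0$ and $\mu=t(\eta+t)^{-1/3}$. Then $\mu/t\to\infty$ and $\eta\mu+\mu^2=o(t)$. Let $n$ deviate to $x_r+\mu d_k$. By (4), it wins the sources in (a), and its loss on $k$ is that of $r$ up to $o(t)$. Its share of $k$ thus tends to $\pi^n_{rk}/(1+\pi^n_{rk})$. ∎

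In particular, if $r\ne n$ wins $k$, then
$$U_n\ge w_k/2,\qquad\text{and }U_n\ge w_k\text{ unless }S_r=\{k\}.\tag{9}$$

**Lemma B.2.** A specialist shares exactly one source $k$, and its limit is $\theta_k$.

*Proof.* The quantity $v_{nk}$ has a positive limit exactly when $k\in F_n$, so a specialist has $S_n=F_n$. If $F_n=\{k\}$, then $x_n^*=\theta_k$. Every other provider sharing $k$ then has the same limit, and hence shares only $k$.

Suppose $I=\{n:|F_n|\ge2\}$ is nonempty, and let $J=\bigcup_{n\in I}F_n$. The sources in $J$ are shared only among members of $I$. For $n\in I$, apply Lemma B.1(c) to the lightest $k\in F_n$. This gives $\sum_{j\in F_n}w_j(1-P_{nj})\le w_k$. Since the weights are distinct,
$$\sum_{j\in F_n}(1-P_{nj})<1.$$
Summing over $I$ yields $L-|J|<|I|$, where $L=\sum_{n\in I}|F_n|$. But $L\ge2|I|$ and $L\ge2|J|$, a contradiction. ∎

One degenerate possibility needs care. Call provider $b$ a *stray* if $x_b^*=\theta_h$ for a source $h$ that $b$ loses. A stray is solitary, and Lemma B.1(c) gives
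$$B_b=W_b\cup\{h\}.\tag{10}$$

Given a scale $\mu\to0$ with $\mu\ge t$, say that $r$ *narrowly loses* $j$ if $r$ loses $j$ and $t\log(1/p_{rj})=O(\mu)$. In that case $\ell_j(x_r)\le\min_i\ell_j(x_i)+O(\mu)$, so $j\in B_r$.

**Lemma B.3.** Suppose a provider whose limit is not the limit of a stray narrowly loses a source. Then some specialist narrowly loses a source, at the same scale.

*Proof.* Among all such pairs of a provider $r$ and a source $j$, take one with $j$ heaviest. If $r$ is a specialist, we are done, so suppose it is solitary.

Since $r$ is not a stray, there is $k\in S_r\setminus\{j\}$. Lemma B.1(c) gives $w(W_r)\ge w((W_r\cup\{j\})\setminus\{k\})$. Hence $k\in W_r$ and $w_k>w_j$. As $v_{rk}\gtrsim v_{rj}$, (8) shows that a runner-up on $k$ narrowly loses $k$.

By the choice of $j$, that runner-up has the same limit $\theta_h$ as some stray $b$. By (10), $k\in W_b\cup\{h\}$. Since $r\ne b$ wins $k$, we get $k=h$. But the winner of $h$ must have limit loss zero on $h$, so $x_r^*=\theta_h=x_b^*$. This contradicts the choice of $r$. ∎

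**Lemma B.4.** Eventually, every specialist is within distance $t$ of its limit.

*Proof.* Let $\eta$ be the largest distance of a specialist from its limit. Suppose $\eta>t$ along a subsequence, with the maximum attained by a specialist $n$ of source $k$. Use the scale $\mu=t\log(1/\eta)$. Then
$$\mu/t\to\infty,\qquad\eta\mu+\mu^2=o(t).$$
By (3) and $v_{nk}\gtrsim1$, some $j\ne k$ has $v_{nj}\gtrsim\eta$. If $n$ loses $j$, it loses narrowly.

Otherwise $n$ wins $j$, and a runner-up $r$ on $j$ loses narrowly by (8). If $r$ had the limit $\theta_h$ of a stray, (10) would force $j=h$ and then $x_n^*=\theta_j$, which is false. So Lemma B.3 applies.

In either case, some specialist narrowly loses some source. Let it make a nudge whose size is a large constant multiple of $\mu$. By (4), it now wins that source, its share of its own source changes by $o(1)$, and no other share falls. This deviation is profitable, a contradiction. ∎

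Let $m_k\ge2$ be the number of specialists of a shared source $k$. By Lemma B.4, each has $\alpha_{nk}\to1$, so they split $k$ equally. Their losses on any source differ by $O(t)$, so their shares of it are within constant factors. Hence none of them wins a source, and if one is a runner-up on a source, all of them are.

If $r$ is a specialist of $k$ and $n$ is not, Lemma B.1(b) now gives
$$U_n\ge w(R_{nr})+\frac{w_k}{m_k+1}\ge w(R_{nr})+\frac23U_r.\tag{11}$$
A specialist of $k$ earns at most $w_k/2$, so by (9) no heavier source is won. The shared sources therefore form an initial segment $[s]$.

**Lemma B.5.** $s\ge1$.

*Proof.* Suppose all providers are solitary. Call a provider *poor* if its limit utility is minimal. By Lemma B.1(a), any $r$ that loses a source in $S_r$ is poor.

Let $V_k=v_{nk}$ for the winner $n$ of $k$, so that $v_{ik}\lesssim V_k$ for all $i$. Let $T$ be the set of sources whose $V_k$ has the largest order. If $i$ is the winner or a runner-up on some $k\in T$, then $k\in S_i\subseteq T$ by (8). In particular, runners-up on sources in $T$ are poor.

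*Step 1: no source in $T$ has a poor winner.* Otherwise, take the heaviest such source $k$, with winner $n$ and a runner-up $r$. Then $U_n=U_r$. If $S_r=\{k\}$, Lemma B.1(b) gives $U_n>U_r$. So there is $h\in S_r\setminus\{k\}$, and Lemma B.1(a) forces $h\in W_r$ and $w_h>w_k$. This contradicts the choice of $k$.

*Step 2: a stray exists.* Let $k$ be the heaviest source in $T$, with winner $n$ and a runner-up $b$. Either $S_n=\{k\}$ or $S_n$ contains a lighter source. In both cases, Lemma B.1 gives $U_b>U_n-w_k$.

Any $h\in S_b\setminus\{k\}$ would lie outside $W_b$ by Step 1, and Lemma B.1(a) would then give $U_n\ge U_b+w_k$. Hence $S_b=\{k\}$, and $b$ is a stray.

*Step 3: a contradiction.* Let $b$ be any stray, with limit $\theta_k$. The winner $n$ of $k$ has the same limit. By (10), any provider other than $b$ with this limit can win only $k$. Since utilities are positive, $n$ is the only such provider, and $W_n=\{k\}$.

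Thus $\pi^n_{bk}=\pi^b_{nk}=1$, and Lemma B.1(b) gives
$$w_k=U_n\ge U_b+w_k/2,\qquad U_b\ge w(R_{bn})+w_k/2.$$
So $U_b=w_k/2$ and $R_{bn}=\emptyset$. Strays are poor and the weights are distinct, so $k$ is determined and $b$ is the only stray.

Take $j\in W_b$ and a runner-up $r$ on $j$. Then $r\notin\{b,n\}$, so its limit is not that of a stray. Since $x_n^*=x_b^*$, we have $t\log(1/p_{nj})\to0$. Also $p_{rj}\gtrsim p_{nj}$. Hence $r$ narrowly loses $j$ at the scale $\mu=t+t\log(1/p_{nj})$. Lemma B.3 produces a specialist, a contradiction. ∎

**Lemma B.6.** Let $n$ have the least limit utility among solitary providers. No rival is a runner-up on all of $W_n$.

*Proof.* Suppose $R_{nr}=W_n$. By (11), $r$ is solitary, so $U_r\ge U_n$. For each $k\in S_r$, Lemma B.1(a) forces $k\in W_n\cup W_r$ and $w_k\ge U_r$. Every source in $W_n\cup W_r$ has weight at most $U_r$, so $w_k=U_r$. Hence $S_r=\{k\}$ and (a) holds with equality. Part (b) adds a positive term, a contradiction. ∎

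**Lemma B.7.** If $s=1$, there cannot be exactly two solitary providers.

*Proof.* Suppose they are providers 1 and 2, and write $i'=3-i$. Let $z=w_1/m_1$. Let $X_i\subseteq W_i$ consist of the sources on which no specialist is a runner-up, and put $X=X_1\cup X_2$. Then $\pi^i_{i'k}=1$ for $k\in X_i$. By (11), $w(X_i)\ge2z/3$.

For $k\in S_i$, define
$$c_i(k)=\begin{cases}0&\text{if }k\notin W_i\cup X,\\ w_k/2&\text{if }k\in W_i\cup X\text{ and }S_i=\{k\},\\ w_k&\text{otherwise,}\end{cases}$$
and let $c_i=\min_{k\in S_i}c_i(k)$. Lemma B.1 gives $U_{i'}\ge U_i+w(X_{i'})-c_i$. Adding the two inequalities,
$$c_1+c_2\ge w(X).\tag{12}$$

We use the following observation.

$(*)$ If $S_i$ contains some $j\notin X$, and either $S_i=\{j\}$ or $S_i$ contains another source $h\notin X_i$, then $c_i\le z/3$.

Indeed, $c_i(j)=0$ if $j\notin W_i$. Otherwise, apply Lemma B.1 to a specialist with rival $i$, using (b) in the first case and (a) with the source $h$ in the second. This gives $z\ge w(X_i)+c_i(j)$.

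If $S_i$ misses $X$, then $(*)$ applies. If $S_i$ meets $X$, then $c_i\le\max(w(X_1),w(X_2))$. In both cases $c_i\le w(X)-2z/3$. By (12), both $c_1$ and $c_2$ are at least $2z/3$. So $(*)$ never applies, and both $S_i$ meet $X$.

By (8), $v_{1k}\asymp v_{2k}$ for $k\in X$. Hence $S_1\cap X=S_2\cap X$. If this set has two or more elements, its lightest element violates (12). So it is a single source $k$, say $k\in X_1$.

Since $(*)$ does not apply to provider 2, we have $S_2=\{k\}$. The winner of $k$ then also tends to $\theta_k$, so $S_1=\{k\}$. Now $c_1+c_2=w_k<w(X)$, contrary to (12). ∎

*Proof of Theorem 5.1.* Parts 1 and 2 follow from Lemmas B.2, B.4 and B.5 and the discussion after Lemma B.4.

If $s=K$, a specialist of source $K$ earns at most $w_K/2$. By (11), $m_k\ge\lceil2w_k/w_K\rceil-1$ for $k<K$. Together with $m_K\ge2$, this gives $N\ge N^*$.

If $s<K$, let $n$ be as in Lemma B.6. It wins at least two sources. It also has two runners-up who are not specialists of the same source. These two earn from different sources outside $W_n$, so $K\ge4$.

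If $s\ge2$, there are at least four specialists besides $n$, so $N\ge5$. If $s=1$, Lemma B.6 excludes one solitary provider and Lemma B.7 excludes two. There are then at least three, and again $N\ge5$. ∎

### B.3 Proof of Theorem 5.3

Suppose there are PNEs with $t\to0$, and keep the notation of Section B.2. Since $N<N^*$, Theorem 5.1 gives $1\le s<K$. Its part 4 settles case (a). Let $Q$ be the set of solitary providers of least limit utility, and let $U$ be that utility.

**Case (b).** Take $n\in Q$. Let $h\ge2$ be its heaviest source, and put $y=U_n-w_h$, so that $y<2w_h/3$. Let $r$ be a runner-up on $h$.

Suppose $r$ is a specialist. By (11), $U_r\le3y/2$. If $S_n\ne\{h\}$, then (9) gives $U_r\ge w_h>3y/2$. If $S_n=\{h\}$, then Lemma B.1(b) gives $U_r\ge y+w_h/2>3y/2$. Both are contradictions.

Suppose $r$ is solitary, with heaviest source $g\ge2$. Since $U_r\ge U_n$, the decay of the weights forces $g<h$, and then $w_g>3U_n/2$. By (9), $S_r=\{g\}$. Lemma B.1(b) now gives $U_n\ge w_h+w_g/2>w_h+y$, a contradiction.

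**Case (c).** Put $z=w_1/m_1$. For $n\in Q$, let $X_n\subseteq W_n$ consist of the sources on which the specialists of source 1 are not runners-up. By (11), $w(X_n)\ge2z/3$.

For each $k\in X_n$, choose a runner-up $r=r(k)$. Then $\ell_k(x_r^*)\le\ell_k(\theta_1)$, so the hub condition gives $k\in S_r$ or $S_r=\{1\}$. Source $k$ is not shared, and $r$ is not a specialist of source 1. Hence $r$ is solitary and loses a source in $S_r$. By Lemma B.1(a), every provider earns at least $U_r$. Thus $r\in Q$ and $U\le z$.

If $S_r$ were $\{1\}$ or $\{k\}$, Lemma B.1 would give $U_n>U_r$. So $S_r$ contains $k$ and at least one other source. For every $h\in S_r\setminus\{k\}$, Lemma B.1(a) forces
$$h\in W_r,\qquad w_h>w_k.\tag{13}$$
In particular, $k$ is the only source in $S_r$ that $r$ loses. The map $k\mapsto r(k)$ from $\bigcup_{n\in Q}X_n$ to $Q$ is therefore injective. The sets $X_n$ are disjoint and nonempty, so each is a single source $k_n$, of weight at least $2z/3\ge2U/3$.

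Choose $n$ with $k_n$ heaviest, let $r=r(k_n)$, and take $h$ as in (13). Then $w_h>w_{k_n}\ge w_{k_r}$, so $h\ne k_r$. Hence $U=U_r\ge w_h+w_{k_r}>4U/3$, a contradiction. ∎

### B.4 Proof of Theorem 5.5

Suppose there are PNEs with $t\to0$, and keep the notation of Section B.2. Since $w_k'\ge w_k$ and $w'_{k_0}<4w_{k_0}/3$, the lower bound in (6) implies
$$N\ge\sum_{k\le k_0}\lfloor2w_k/w_{k_0}\rfloor,$$
where every term is at least 2.

Suppose $s<k_0$. Then source $k_0$ is won, so by (9) every provider earns at least $w_{k_0}/2>\varepsilon$. Hence $m_k\le\lfloor2w_k/w_{k_0}\rfloor$ for $k\le s$, and each solitary provider wins one of the sources $s+1,\dots,k_0$. This accounts for fewer than $N$ providers. Therefore $s\ge k_0$.

Let $I$ be the set of providers who are not specialists of a source in $[k_0]$. Their limit utilities sum to $\varepsilon$, so $I\neq\emptyset$. We claim that $m_k+1\ge w_k'/\varepsilon$ for all $k\le k_0$.

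If $|I|\ge2$, some member earns at most $\varepsilon/2$. Then (11) gives $m_k+1\ge2w_k/\varepsilon\ge w_k'/\varepsilon$.

If $I=\{n\}$, then $n$ wins every $j>k_0$. By Assumption 4.2, the runners-up on $j$ are the specialists of the source to which $j$ is assigned. So (11) gives
$$\varepsilon\ge w_k'-w_k+\frac{w_k}{m_k+1}\ge\frac{w_k'}{m_k+1}.$$

The claim yields $N\ge1+\sum_{k\le k_0}(\lceil w_k'/\varepsilon\rceil-1)$, contrary to (6). ∎

### B.5 Proofs of Theorem 5.6 and Proposition 5.2

Write $z=\min_{k\le s}w_k/m_k$ and $z'=\max_{k\le s}w_k/(m_k+1)$. Then $z\ge z'+\gamma$, and $w_k\ge\gamma$ for $k\le s$.

*Proof of Theorem 5.6(2).* The argument also covers $s=K$ and $\varepsilon=0$. Choose $\lambda>0$ such that the sets $\{\ell_k<\lambda\}$ are disjoint. For each $k\le s$, restrict $m_k$ providers to $E_k$.

Every provider has a rival in each $E_j$ with $j\le s$. So at any point with $\ell_j\ge\lambda$, its share of such a source $j$ is at most $e^{1/4-\lambda/t}$. Take $C=2/\delta$ and $t_0$ small, so that $\varepsilon+e^{1/4-\lambda/t}\le\delta t$. Lemma 4.2 and Rosen's theorem give a PNE of the restricted game, with every provider within $t$ of its ground truth. Each has $\alpha_{nk}=1-O(t)$ at its own source and earns at least $z-O(t)$.

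Let a provider assigned to $k$ deviate to $\theta\notin E_k$. If $\ell_j(\theta)<\lambda$ for some $j\in[s]\setminus\{k\}$, it earns at most $z'+O(t)$. Otherwise it earns at most $\delta t$ from sources other than $k$, and by Lemma 4.2(2) it does worse than at $\theta_k$. For small $t_0$, neither deviation is profitable. ∎

*Proof of Proposition 5.2.* The quotients $w_k/m$, for $k\in[K]$ and $m\in[N]$, are distinct by Assumption 4.3. Select the $N$ largest, and let $m_k$ count those belonging to source $k$. Since $N\ge N^*$, the quotient $w_K/2$ is selected, so every $m_k\ge2$. This allocation has a positive gap. Apply the preceding proof with $s=K$. ∎

*Proof of Theorem 5.6(1).* If the claim fails, there is a sequence of weight vectors and PNEs with $\varepsilon\to0$ and $t\varepsilon/w_K^2\to0$. In particular, $t=o(\varepsilon)$. Pass to a subsequence along which $s$ and the allocation are fixed, and the weights, shares and $\alpha_{nk}$ converge.

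*Step 1: the providers follow the allocation.* In this step, weights and utilities denote their limits. For $k\le s$, let $N_k$ count the providers with $\lim\alpha_{nk}>0$. These tend to $\theta_k$, so no provider is counted twice. A deviation to $\theta_k$ earns at least $w_k/(N_k+1)$.

If some $N_k=0$, every provider earns at least $w_k\ge2z$. This is impossible, because the average utility is $1/N\le\max_{j\le s}w_j/m_j\le3z'/2$.

So each source $k\le s$ is divided among its $N_k$ providers. Utilities are positive, so $\sum_kN_k=N$. If $N_k<m_k$ and $N_j>m_j$ for some $k,j$, then some provider earns at most $z'$ and could earn at least $z$. Hence $N_k=m_k\ge2$ for all $k\le s$.

*Step 2: they stay close to their ground truths.* Let $\eta$ be the largest distance of a provider from its ground truth. A provider $n$ of source $k$ has $\ell_k(x_n)=O(t)$ and $v_{nk}\gtrsim1$. Moving to $\theta_k$ raises its share of $k$ by $\Omega(|x_n-\theta_k|^2/t)$, and costs at most $\varepsilon+e^{-\Omega(1/t)}=O(\varepsilon)$ on the other sources. Therefore
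$$\rho:=\max(\eta,t)\lesssim\sqrt{t\varepsilon}=o(w_K).$$

*Step 3: some small source is within reach.* We find $j>s$ such that the provider $r$ with the second-largest share of $j$ has $p_{rj}\gtrsim\rho/w_j$.

If $\eta\le t$, take $j=K$. The provider with the largest share of $j$ has a rival within distance $2t$, so $p_{rj}\gtrsim1$.

If $\eta>t$, apply (3) to a provider $n$, of source $k$, that attains $\eta$. This gives $\eta\lesssim\sum_{j\ne k}w_jv_{nj}$. The terms with $j\le s$ are $o(t)$, so some $j>s$ has $w_jv_{nj}\gtrsim\eta$. Finally, $p_{rj}\ge v_{nj}/N$.

*Step 4: a profitable nudge.* Put $\xi=\rho/w_j$, so that $t\le\xi\to0$. Let $r$ make a nudge of size $\mu=2t\log(1/\xi)\to0$. By (4), its odds on $j$ are multiplied by at least $\xi^{-2}$. Its share of $j$ rises from at most $1/2$ to $1-o(1)$. Its share of its own source falls by at most a constant times
$$\frac{\rho\mu+\mu^2}{t}\lesssim\rho\log^2(1/\xi)=w_j\,\xi\log^2(1/\xi)=o(w_j),$$
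and no other share falls. The deviation is profitable, a contradiction.

Decreasing $\varepsilon_0$ if necessary ensures $C\varepsilon_0\le t_0$. ∎
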